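# Quantile regression under dependent censoring with a nonparametric, covariate-dependent Archimedean copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** When survival and censoring times are dependent and neither margin is parametric, their association is usually identified by assuming that different covariate values share one copula. We show that quantile regression can replace this assumption. Let both log-times have linear conditional quantiles with unspecified coefficient curves, and let every covariate value have its own unknown Archimedean survival copula. Suppose that the generators are strict and smooth with nonzero slope at one, that the marginal densities are smooth and positive from time zero, and that the two coefficient curves are transversal. For accelerated failure time models, transversality means that the two slopes differ. Then four covariate values identify both coefficient curves and every generator. Three values do not suffice in general, and neither transversality nor the model for the censoring time can be omitted. For analytic generators, identification extends to other lower tails, including Weibull and log-normal regressions with different slopes. Under the first set of assumptions, a minimum distance estimator over a fixed class with bounded derivatives converges at rate $n^{-1/2+\eta}$ for every $\eta>0$, on quantile levels bounded away from one. This holds for a discrete covariate, and for a continuous one on which the generator depends smoothly.

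**Key words:** Quantile regression, Dependent censoring, Archimedean copulas, Identifiability, Survival analysis

## 1 Introduction

When a survival time $T$ is right censored by a time $C$, the data show only which of the two came first, and when. Tsiatis (1975) proved that such data cannot reveal the dependence between $T$ and $C$ without further assumptions. Much subsequent work asks how weak these assumptions can be.

D'Haen, Van Keilegom and Verhasselt (2025) proposed a quantile regression model in which the association is identified. It has three parametric components: an enriched asymmetric Laplace error for $\log T$, a law for $C$, and a copula common to all covariate values. Their concluding remarks suggest making one margin non- or semiparametric, or letting the copula parameter depend on the covariates. They also caution that their model may already be close to the limit set by Tsiatis' theorem.

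The two relaxations are hard to combine. With parametric margins, the association can be recovered at a single covariate value. When both margins are infinite-dimensional, the usual approach compares covariate values that are assumed to share a copula. This invariance can be difficult to defend. On a transplant waiting list, for example, there is little reason to expect the same link between death and transplantation in mild and in severe disease.

This paper combines both relaxations and also removes the parametric copula family. We assume that $\log T$ and $\log C$ have linear conditional quantiles, with unspecified coefficient curves. At each covariate value $z$ the survival copula is Archimedean, with an unknown generator $\psi_z$. No relation between the generators is assumed, so the strength, sign and shape of the dependence may all change with $z$. There are four results.

1. Four covariate values identify both coefficient curves and all generators (Theorem 4.1). The generators must be strict and smooth with nonzero slope at one, the densities smooth and positive on $[0,\infty)$, and the coefficient curves transversal. Analyticity, exclusion restrictions and continuous covariates are not needed.
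2. The conclusion can fail with three covariate values, without transversality, or without a model for $C$ (Proposition 4.1).
3. For analytic generators, a regular variation condition on the lower tails, with distinct limiting slopes, can replace the conditions on the margins (Theorem 4.2). This covers the homoscedastic Frank model of D'Haen et al. when its two slopes differ.
4. In the setting of Theorem 4.1, and within a fixed class of models with bounded derivatives, a minimum distance estimator has rate $n^{-1/2+\eta}$ on levels bounded away from one (Theorem 5.2). For a continuous covariate this requires smoothness in $z$.

Section 2 reviews related work and Section 3 sets up the model. Identifiability is treated in Section 4 and estimation in Section 5. Section 6 lists open questions. The proofs are in Appendices A1–A5.

## 2 Related literature

### 2.1 Copula models for dependent censoring

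A known copula identifies both margins (Zheng and Klein, 1995). Rivest and Wells (2001) gave an explicit formula in the Archimedean case, and Braekers and Veraverbeke (2005) extended it to regression. An unknown parametric copula can be identified when both margins are parametric (Czado and Van Keilegom, 2023). This remains possible when $T$ follows a Cox model and $C$ is parametric (Deresa and Van Keilegom, 2024) or unspecified (Lo and Wilke, 2024).

Heckman and Honoré (1989) and Lee and Lewbel (2013) allow nonparametric dependence. They need continuous covariates and a dependence structure that is free of them. The copula is also free of the excluded covariates in Hiabu, Lo and Wilke (2025) and Shih, Lo and Wilke (2026).

Two recent papers identify a nonparametric Archimedean generator and are closest to ours. Jimenez and Laverny (2026) need no covariates, but their margins are parametric and identified from the lower tail. Tedesco (2026) allows nonparametric margins, using a covariate that changes the censoring law but neither the law of $T$ nor the generator. Here the covariate may change all three. In exchange, both margins must have linear quantiles.

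### 2.2 Quantile regression under censoring

Linearity at all quantile levels is a standard assumption under independent censoring (Portnoy, 2003; Peng and Huang, 2008). Ji, Peng, Li and Lynn (2014) impose it on both $T$ and $C$, as we do, and take the copula as known. Without a model for $C$, Khan and Tamer (2009) study bounds under arbitrary dependence, and Fan and Liu (2018) study identified sets under Archimedean dependence. Under our regularity conditions, the marginal assumptions of Ji et al. already determine an Archimedean copula, separately at each covariate value.

The proofs borrow two ideas from one-dimensional dynamics. Lemma A1.1 is an instance of the fact that a map with negative Schwarzian derivative changes cross-ratios (de Melo and van Strien, 1993). The plan of matching Taylor series first, and then removing the remainder by iteration, goes back to Sternberg (1957).

## 3 The model and notation

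We observe $Y=\min(T,C)$, $\Delta=1\{T\le C\}$ and a covariate $Z$ with values in $\mathcal Z\subset\mathbb R$. Several covariates are treated in Remark 4.2. The times $T$ and $C$ are on their original scale. Given $Z=z$, they have distribution functions $F$ and $G$, densities $f$ and $g$, and quantile functions $Q_T$ and $Q_C$. We write
$$H_\delta(t|z)=P(Y\le t,\ \Delta=\delta\mid Z=z),\qquad H=H_0+H_1,$$
and $h_\delta$ for the density of $H_\delta$. The argument $z$ is often suppressed.

### 3.1 Model formulation

Throughout, $F$ and $G$ are absolutely continuous, vanish at $0$ and are strictly increasing on $[0,\infty)$. For all $z\in\mathcal Z$ and $p\in(0,1)$ we assume
$$\log Q_T(p|z)=\beta_0(p)+\beta_1(p)z,\qquad \log Q_C(p|z)=\alpha_0(p)+\alpha_1(p)z,\tag{3.1}$$
$$P(T>t,\ C>c\mid Z=z)=\psi_z^{-1}\big\{\psi_z(1-F(t|z))+\psi_z(1-G(c|z))\big\}.\tag{3.2}$$
Each $\psi_z:(0,1]\to[0,\infty)$ is a strict generator: it is convex and decreasing, with $\psi_z(1)=0$ and $\psi_z(0+)=\infty$. Accelerated failure time models with unspecified errors correspond to constant $\beta_1$ and $\alpha_1$.

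A *model* is a triple $\pi=(\beta,\alpha,(\psi_z)_{z\in\mathcal Z})$. Two models are *equivalent* if they give the same $H_0$ and $H_1$ at every $z\in\mathcal Z$. Objects belonging to a second model $\tilde\pi$ carry a tilde.

All generators below are smooth and scaled so that $\psi_z'(1)=-1$. Put
$$\Phi(s)=\psi_z(1-s),\qquad w(s)=\log\Phi'(s),\qquad 0\le s<1,$$
so that $w(0)=0$. Evaluating (3.2) and its partial derivatives at $c=t$ gives the identities of Rivest and Wells (2001):
$$\Phi(H)=\Phi(F)+\Phi(G),\tag{3.3}$$
$$e^{w(F)}f=e^{w(H)}h_1,\qquad e^{w(G)}g=e^{w(H)}h_0 .\tag{3.4}$$

### 3.2 Identifiability from four covariate values: intuition

By (3.4), each choice of $\psi_z$ turns the data at $z$ into a pair of margins. With $m$ covariate values there are $m$ unknown generators, and (3.1) imposes $2(m-2)$ functional constraints. The counts balance at $m=4$.

The constraints are useful because information travels in two ways. At a fixed $z$, either margin up to a given *time* determines the other margin up to that time. Across values of $z$, a margin known at two values up to a given *level* is known at all values up to that level. Unless a quantile line of $T$ coincides with one of $C$, alternating these two moves reaches strictly higher levels. The proof quantifies this progress and starts it from a Taylor expansion at time zero.

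## 4 Identifiability

### 4.1 Assumptions and identifiability statements

* **(A1)** Each $\psi_z$ is infinitely differentiable on $(0,1]$, with $\psi_z'(1)=-1$.
* **(A2)** For each $z$, the densities $f$ and $g$ are positive and infinitely differentiable on $[0,\infty)$.

Under (A2), $Q_T(p|z)/p$ and $Q_C(p|z)/p$ are smooth and positive on $[0,1)$. Hence the limit $\gamma=\beta_1(0+)-\alpha_1(0+)$ exists, and
$$r(z):=\frac{g(0|z)}{f(0|z)}=\frac{h_0(0|z)}{h_1(0|z)}\quad\text{is proportional to }e^{\gamma z}.\tag{4.1}$$

* **(A3)** The curves $\beta$ and $\alpha$ are transversal, in the following sense.
  * (a) $\gamma\ne0$.
  * (b) If $\beta(p)=\alpha(q)$ for some $p,q\in(0,1)$, then $\beta'(p)$ and $\alpha'(q)$ are linearly independent.

**Theorem 4.1.** *Let $\mathcal Z$ contain at least four points. Suppose that $\pi$ satisfies (A1)–(A3) and that $\tilde\pi$ satisfies (A1)–(A2). If the two models are equivalent, then $\tilde\beta=\beta$, $\tilde\alpha=\alpha$, and $\tilde\psi_z=\psi_z$ for every $z\in\mathcal Z$.*

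Assumption (A2) excludes densities that vanish or diverge at zero. For these we use an alternative list.

* **(B1)** The generators belong to a class $\mathcal G$ whose members satisfy (A1) and have pairwise different Taylor series at $1$.
* **(B2)** The curves $\beta$ and $\alpha$ are continuously differentiable for small $p>0$, and as $p\downarrow0$:
  * (a) $\beta_1$ and $\alpha_1$ have different finite limits, with $\beta_1'=o(\beta_0')$ and $\alpha_1'=o(\alpha_0')$;
  * (b) $p\beta_0'(p)$ and $p\alpha_0'(p)$ are positive and slowly varying, with finite limits $\sigma_T\ge0$ and $\sigma_C\ge0$;
  * (c) $\beta_0(p)-\alpha_0(p)$ has a limit in $[-\infty,\infty]$.

**Theorem 4.2.** *Let $\mathcal Z$ contain at least four points. Suppose that $\pi$ and $\tilde\pi$ satisfy (B1) with the same class $\mathcal G$, and that $\pi$ satisfies (B2). If the two models are equivalent, then $\tilde\pi=\pi$.*

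### 4.2 Discussion on the assumptions

Assumption (A1) holds for independence, for strict Clayton and all Frank copulas, and for every positive shared frailty with finite moments of all orders. It excludes the Gumbel copula. The nonzero slope at one corresponds to the finite mean condition of Elbers and Ridder (1982), which is also used by Tedesco (2026).

By (4.1), condition (A3a) is observable: the odds that a very early exit is a censoring must depend on $z$. Condition (A3b) is void if $T$ and $C$ have no quantile line in common. In an accelerated failure time model, (A3) therefore reduces to $\beta_1\ne\alpha_1$. In general, Sard's theorem applied to $(p,q)\mapsto\beta(p)-\alpha(q)$ shows that $\beta$ and $\alpha+v$ satisfy (A3) for almost every $v\in\mathbb R^2$.

In (B1) one may take all generators satisfying (A1) that are real analytic on $(0,1]$. This class contains the Clayton and Frank generators above, and those of all frailties with an exponential moment. Condition (B2) holds for accelerated failure time models with different slopes in which each time is Weibull, log-logistic, gamma or log-normal, or has an enriched asymmetric Laplace logarithm. The Frank copula equals its own survival copula, so the homoscedastic Frank model of D'Haen et al., with normal $\log C$ and different slopes, is included.

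**Proposition 4.1.**

1. *For $\mathcal Z=\{-1,0,1\}$ there are equivalent models satisfying (A1)–(A3) with different slope functions $\beta_1$.*
2. *For $\mathcal Z=\mathbb R$ there are equivalent models satisfying (A1)–(A2), with constant slopes $\beta_1=\alpha_1$, whose margins differ.*
3. *Let $\mathcal Z$ be bounded, with at least two points. There is a model satisfying (A1)–(A3) whose slope function $\beta_1$ is not identified if competitors satisfy (A1)–(A2) but obey (3.1) for $T$ only.*

**Remark 4.1.** Suppose only that the two models give the same joint law of $(Y,\Delta,Z)$, and that $Z$ is not concentrated on three points. The conditional laws then agree on a set of probability one, and both theorems apply to that set.

**Remark 4.2 (Several covariates).** Let the covariate be $x\in\mathbb R^d$, with both log-quantiles affine in $x$, and assume (A1)–(A2). Along a line in $\mathbb R^d$ the model has the form (3.1)–(3.2). Consider the lines that contain four covariate values and satisfy (A3). If together they affinely span $\mathbb R^d$, Theorem 4.1 identifies both margins at every $x$.

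All generators are then identified too. Indeed, (3.4) shows that $W=\tilde w-w$ satisfies $W(H)=W(F)$. Since $F<H$ on $(0,\infty)$, the smallest maximiser of $|W|$ on any $[0,s]$ is $0$, so $W=0$. Jimenez and Laverny (2026) use a similar argument. One covariate with four levels can thus be accompanied by any number of binary ones.

## 5 Asymptotics

### 5.1 Assumptions and stability

Let $\mathcal Z_0\subset\mathcal Z$. A class $\Pi$ of models satisfying (A1)–(A2) is *bounded on $\mathcal Z_0$* if, uniformly over $\Pi$ and $z\in\mathcal Z_0$:

* the functions $w_z$, $\log Q_T'(\cdot|z)$ and $\log Q_C'(\cdot|z)$, and each of their derivatives, are bounded on compact subsets of $[0,1)$;
* for each $t$, $H(t|z)$ is bounded away from one.

The bounds may grow arbitrarily fast with the order of the derivative. Such a class plays the role of a compact parameter space.

**Theorem 5.1.** *Let $\Pi$ be bounded on four distinct points $z_1,\dots,z_4$, and let $\pi\in\Pi$ satisfy (A3). For every $\bar p\in(0,1)$ there is $t_0<\infty$, and for every $\eta\in(0,1)$ there is $L<\infty$, such that all $\tilde\pi\in\Pi$ satisfy*
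$$\sup_{(0,\bar p]}\Big(|\tilde\beta-\beta|+|\tilde\alpha-\alpha|+\max_j|\tilde w_{z_j}-w_{z_j}|\Big)\le L\Big(\max_{j,\delta}\sup_{t\le t_0}\big|\tilde H_\delta(t|z_j)-H_\delta(t|z_j)\big|\Big)^{1-\eta}.$$

In particular, a finite follow-up suffices for the levels up to $\bar p$.

### 5.2 Definition of the estimator

Let $(Y_i,\Delta_i,Z_i)$, $i=1,\dots,n$, be independent observations from $\pi$. Fix a class $\Pi$ containing $\pi$, whose members are measurable in $z$, and define
$$D_n(\tilde\pi)=\sup_{t,v,\delta}\Big|\frac1n\sum_{i=1}^n1\{Z_i\le v\}\big(1\{Y_i\le t,\Delta_i=\delta\}-\tilde H_\delta(t|Z_i)\big)\Big|.$$
The estimator is any $\hat\pi_n\in\Pi$ with $D_n(\hat\pi_n)\le\inf_\Pi D_n+1/n$. We consider two designs.

* **(C1)** $\mathcal Z_0$ is a finite set of at least four atoms of $Z$.
* **(C2)** $\mathcal Z_0$ is a nondegenerate compact interval on which $Z$ has a density bounded away from zero. All partial derivatives of $(s,z)\mapsto w_z(s)$ exist and are bounded on compact subsets of $[0,1)\times\mathcal Z_0$, uniformly over $\Pi$.

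### 5.3 Rate of convergence

**Theorem 5.2.** *Assume (C1) or (C2). Let $\Pi$ be bounded on $\mathcal Z_0$, and let $\pi\in\Pi$ satisfy (A3). For every $\bar p\in(0,1)$, $z\in\mathcal Z_0$ and $\eta>0$,*
$$\sup_{(0,\bar p]}\big(|\hat\beta_n-\beta|+|\hat\alpha_n-\alpha|+|\hat w_{n,z}-w_z|\big)=O_P(n^{-1/2+\eta}).$$
*Moreover, Kendall's tau of the estimated copula at $z$ is consistent.*

Outer probability is understood if $\hat\pi_n$ is not measurable.

## 6 Concluding remarks

Under (A1)–(A3), linear quantile models for both times identify an Archimedean copula that varies freely with a covariate taking at least four values. Within a bounded class, the loss relative to the parametric rate is smaller than any power of $n$.

Several questions remain open. Our results do not cover Gumbel generators, tangencies between $\beta$ and $\alpha$, or arbitrary smooth generators combined with the tails in (B2). They also exclude the nonlinear scale functions allowed by D'Haen et al. We do not know whether an exact root-$n$ rate with a normal limit is attainable. Finally, the constants in the proof grow as $\gamma$ approaches zero, and we have not studied the computation or finite-sample behaviour of $\hat\pi_n$.

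## A1 Appendix: Auxiliary lemmata

Fix four distinct covariate values $z_1,\dots,z_4$. A subscript $j$ refers to $z_j$. Write
$$a_j=Q_T(\cdot|z_j),\qquad b_j=Q_C(\cdot|z_j),\qquad c_j=G_j\circ a_j .$$
Thus $c_j(p)$ is the level that $C$ has reached at the time when $T$ reaches level $p$. For a second model put
$$W_j=\tilde w_j-w_j,\qquad \xi_j=\log(\tilde a_j/a_j),\qquad \zeta_j=\log(\tilde b_j/b_j).$$
Call a vector in $\mathbb R^4$ *affine* if its $j$th entry is an affine function of $z_j$. By (3.1), the vectors $(\xi_j(p))_j$ and $(\zeta_j(p))_j$ are affine, and so are their derivatives in $p$.

**Lemma A1.1.** *Let $R(y)=e^y$, or let*
$$R(y)=R_k(y)=\frac{(1+e^y)^k-1}{(1+e^{-y})^k-1}$$
*for an integer $k\ge1$. If affine functions $\ell_1,\ell_2$ satisfy $\ell_1=R\ell_2$ at four distinct points, then $\ell_1=\ell_2=0$.*

*Proof.* Put $\Lambda=\log R$. We first show that $\Lambda'>0$ and $\Lambda'''<(\Lambda')^3/2$. This is clear for $e^y$. For $R_k$ we have $\Lambda(y)=K(y)-K(-y)$, where $K(y)=\log\sum_{i=1}^k\binom ki e^{iy}$. The derivatives $K'(y)$ and $K'''(y)$ are the mean and third central moment of a binomial$(k,e^y/(1+e^y))$ variable conditioned to be positive. Conditioning raises the mean, so $\Lambda'(y)=K'(y)+K'(-y)\ge k$. The variable lies in $[1,k]$, so its variance is at most $(k-1)^2/4$ and $|K'''|\le(k-1)^3/4$. Hence $\Lambda'''\le(k-1)^3/2<(\Lambda')^3/2$.

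It follows that $R$ is strictly increasing, and that $u=(R')^{-1/2}$ satisfies
$$\frac{u''}{u}=\frac{(\Lambda')^2}{4}-\frac{\Lambda'''}{2\Lambda'}+\frac34\Big(\frac{\Lambda''}{\Lambda'}\Big)^2>0 .$$

Let the points be $y_1<\dots<y_4$, and suppose $\ell_2\ne0$. If $\ell_1$ were a multiple of $\ell_2$, then $R$ would take one value at three points. So $\ell_1$ and $\ell_2$ have no common zero, and $\ell_2(y_j)\ne0$ for all $j$.

Suppose $\ell_2$ vanishes at some $y_0\in(y_1,y_4)$, and write $\ell_1/\ell_2=A+B/(y-y_0)$. Two of the points lie on one side of $y_0$, which forces $B<0$. Then $R(y_1)>A>R(y_4)$, a contradiction. So $\ell_2$ has no zero on $[y_1,y_4]$.

By Rolle's theorem, $(R\ell_2-\ell_1)''=2u^{-3}(\ell_2'u-\ell_2u')$ has two zeros in this interval. Hence $(\ell_2'u-\ell_2u')'=-\ell_2u''$ has one, which is impossible. Thus $\ell_2=0$, and then $\ell_1=0$. ∎

Let $c_{(2)}(p)$ and $c_{(3)}(p)$ be the second and third smallest of the four numbers $c_j(p)$. Under (A2), both are increasing, locally bi-Lipschitz bijections of $[0,1)$. Define
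$$\Gamma=c_{(2)}^{-1}\circ c_{(3)} .$$
Call $p\in[0,1)$ a *node* if all four $c_j(p)$ coincide. The point $0$ is a node.

**Lemma A1.2.** *Assume (A2)–(A3), and let $p^*\in(0,1)$. The set $\mathcal N$ of nodes in $[0,p^*]$ is finite. For some $c\in(0,1)$,*
$$\Gamma(p)\ge p+c\,\mathrm{dist}(p,\mathcal N),\qquad 0\le p\le p^*.$$

*Proof.* Suppose $c_i(p)=c_j(p)=q$ with $i\ne j$ and $p>0$. The lines with coefficients $\beta(p)$ and $\alpha(q)$ agree at $z_i$ and $z_j$. Hence $\beta(p)=\alpha(q)$, and $p$ is a node. At this point
$$c_j'(p)=\frac{\beta_0'(p)+\beta_1'(p)z_j}{\alpha_0'(q)+\alpha_1'(q)z_j}.$$
Equality of $c_i'(p)$ and $c_j'(p)$ would make $\beta'(p)$ a multiple of $\alpha'(q)$, contrary to (A3b). At the origin, the derivatives $c_j'(0)=r(z_j)$ are distinct by (A3a).

So each $c_i-c_j$ vanishes only at nodes, and its zeros are simple. By compactness, $\mathcal N$ is finite and $\min_{i\neq j}|c_i-c_j|$ is at least a positive multiple of $\mathrm{dist}(\cdot,\mathcal N)$ on $[0,p^*]$. The same lower bound holds for $c_{(3)}(p)-c_{(2)}(p)=c_{(2)}(\Gamma(p))-c_{(2)}(p)$. Since $c_{(2)}$ is Lipschitz on $[0,\Gamma(p^*)]$, the claim follows. ∎

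We also use a standard interpolation inequality (Nirenberg, 1959). On a nondegenerate compact interval, for every integer $k\ge0$ and $\eta\in(0,1)$, there are $k'$ and $L$ such that all smooth $u$ satisfy
$$\|u\|_{C^k}\le L\,\|u\|_{L^2}^{1-\eta}\,\|u\|_{C^{k'}}^{\eta}.\tag{A1.1}$$

## A2 Appendix: Identifiability and stability proof (Theorems 4.1 and 5.1)

We prove Theorem 5.1 and then deduce Theorem 4.1. Choose $p^*\in[\bar p,1)$, not a node, such that $c_j(p^*)\ge\bar p$ for all $j$. Put
$$t_0=\max_j\max\{a_j(\Gamma(p^*)),\ b_j(c_{(3)}(p^*))\}.$$
All times below lie in $[0,t_0]$. On this interval $\tilde F,\tilde G\le\tilde H\le s_0$, for some $s_0<1$ common to all members of $\Pi$. By the inverse function theorem and (3.3)–(3.4), the functions $\tilde F$, $\tilde G$, $\tilde H$, $\log\tilde f$, $\log\tilde g$ and $\log\tilde h_\delta$ are bounded in every $C^k[0,t_0]$, uniformly over $\Pi$.

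Fix an integer $M\ge2$ and put
$$\varepsilon=\max_{j,\delta}\|\tilde H_\delta(\cdot|z_j)-H_\delta(\cdot|z_j)\|_{C^{M+1}[0,t_0]}.$$
Constants may change from line to line and never depend on $\tilde\pi$. Those written $L$ do not depend on $M$, while those written $L_M$ may. The argument relies on this distinction.

Define the errors
$$U_j(t)=\sup_{[0,t]}|\log\tilde f_j-\log f_j|,\quad V_j(t)=\sup_{[0,t]}|\log\tilde g_j-\log g_j|,\quad \Omega_j(t)=\sup_{[0,t]}|W_j\circ H_j|,$$
and the nondecreasing function
$$B(p)=\varepsilon+\max_j\Omega_j(a_j(p)).$$

### A2.1 Comparison at equal times

**Lemma A2.1.** *For each $j$ and each fixed $\lambda\in(0,1)$,*
$$U_j(t)+V_j(t)\le L\{\Omega_j(t)+\varepsilon\},\tag{A2.1}$$
$$\Omega_j(t)\le\Omega_j(\lambda t)+L\{\min(U_j(t),V_j(t))+\varepsilon\}.\tag{A2.2}$$

*Proof.* Drop $j$. Subtracting the logarithms of (3.4) for the two models gives
$$\log\tilde f-\log f=W(H)-W(F)-\{\tilde w(\tilde F)-\tilde w(F)\}+d,\tag{A2.3}$$
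where $d=\log\tilde h_1-\log h_1+\tilde w(\tilde H)-\tilde w(H)$. Here $|d|\le L\varepsilon$. The term in braces is bounded in absolute value by $L|\tilde F(t)-F(t)|\le L\int_0^tU$. Since $F\le H$,
$$U(t)\le2\Omega(t)+L\varepsilon+L\int_0^tU .$$
Gronwall's inequality bounds $U$ as in (A2.1). The bound on $V$ is symmetric.

The ratio $H^{-1}(F(t))/t$ is continuous and below one on $(0,t_0]$, with limit $1/(1+r)<1$ at zero. The analogous ratio for $G$ has limit $r/(1+r)<1$. So there is $\rho<1$ with $\max(F(t),G(t))\le H(\rho t)$. Solving (A2.3) for $W(H)$ gives
$$\Omega(t)\le\Omega(\rho t)+L\{U(t)+\varepsilon\},$$
and likewise with $V$. Iterating $i$ times, where $\rho^i\le\lambda$, proves (A2.2). ∎

### A2.2 Comparison at equal levels

**Lemma A2.2.** *For $i\ne i'$, any $j$, $p\le\Gamma(p^*)$ and $q\le c_{(3)}(p^*)$,*
$$U_j(a_j(p))\le L\{U_i(a_i(p))+U_{i'}(a_{i'}(p))\},\qquad V_j(b_j(q))\le L\{V_i(b_i(q))+V_{i'}(b_{i'}(q))\}.$$

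*Proof.* Put $N_j(p)=\sup_{0<s\le p}\{|\xi_j(s)|+s|\xi_j'(s)|\}$. Since $\xi_j$ is a fixed linear combination of $\xi_i$ and $\xi_{i'}$, we have $N_j\le L(N_i+N_{i'})$. It suffices to show that $N_j(p)$ and $U_j(a_j(p))$ are within a factor $L$ of each other.

Drop $j$ and let $p=F(t)$. Then
$$t\,(e^{\xi(p)}-1)=\tilde a(F(t))-\tilde a(\tilde F(t)).$$
Both $\xi$ and $\log\tilde a'$ are bounded on $[0,s_0]$, so $t|\xi(p)|$ and $|\tilde F(t)-F(t)|$ are within a factor $L$ of each other. This gives $|\xi(p)|\le LU(t)$, and also $\tilde a'(p)=1/\tilde f(t)+O(|\xi(p)|)$. Therefore
$$p\,\xi'(p)=\frac pt\big\{e^{-\xi(p)}\tilde a'(p)-a'(p)\big\}=\frac pt\Big\{\frac1{\tilde f(t)}-\frac1{f(t)}\Big\}+O(|\xi(p)|).$$
The quantities $p/t$, $f$ and $\tilde f$ are bounded above and away from zero. Both comparisons follow. The proof for $V$ is the same. ∎

### A2.3 Passing to a higher level

**Lemma A2.3.** *For $0<p\le p^*$, we have $B(\Gamma(p))\le L\,B(p)$.*

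*Proof.* Put $p'=\Gamma(p)$ and $q=c_{(3)}(p)=c_{(2)}(p')$. The maps $a_j$ and $\Gamma$ are locally bi-Lipschitz and fix $0$. Hence $a_j(p)\ge\lambda a_j(p')$, for a constant $\lambda\in(0,1)$ independent of $p$ and $j$. By (A2.2),
$$\Omega_j(a_j(p'))\le L\big\{B(p)+\min\big(U_j(a_j(p')),V_j(a_j(p'))\big)\big\}.\tag{A2.4}$$

At least two indices $i$ satisfy $c_i(p)\ge q$, that is, $b_i(q)\le a_i(p)$. For these, (A2.1) gives $V_i(b_i(q))\le LB(p)$. Lemma A2.2 extends this bound to all four indices.

At least two indices $i$ satisfy $c_i(p')\le q$, that is, $a_i(p')\le b_i(q)$. For these, $V_i(a_i(p'))\le LB(p)$. Then (A2.4) and (A2.1) give $U_i(a_i(p'))\le LB(p)$. Lemma A2.2 again extends the bound to all four indices, and (A2.4) finishes the proof. ∎

### A2.4 Behaviour at the origin

**Lemma A2.4.** *For all $j$ and $0\le k\le M$, we have $|W_j^{(k)}(0)|\le L_M\varepsilon$.*

*Proof.* Write $u\equiv_kv$ if the derivatives of $u-v$ of orders $0,\dots,k$ at the origin are bounded by $L_M\varepsilon$. All functions below have uniformly bounded derivatives. By the product and chain rules, the relation is therefore preserved by sums, products and compositions. Integration from $0$ raises $k$ by one. The term $d$ in (A2.3) satisfies $d\equiv_M0$.

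We prove by induction on $k\le M$ that
$$W_j\equiv_k0,\qquad\tilde f_j\equiv_kf_j,\qquad\tilde g_j\equiv_kg_j\qquad\text{for all }j.$$
For $k=0$ this holds because $W(0)=0$, $f(0)=h_1(0)$ and $g(0)=h_0(0)$.

Assume the claim for $k-1$, and put
$$\kappa_j=W_j^{(k)}(0)/k!,\qquad\mu_j=\kappa_j\{(1+r_j)^k-1\},\qquad\mu_j^*=\kappa_j\{(1+1/r_j)^k-1\}.$$
Drop $j$ for now and write $f_0=f(0)$. We have $\tilde F\equiv_kF$ and $W(s)\equiv_k\kappa s^k$. Also $F'(0)=f_0$ and $H'(0)=(1+r)f_0$. So (A2.3) gives
$$\log\tilde f(t)-\log f(t)\equiv_k\mu\,(f_0t)^k.\tag{A2.5}$$
Exponentiating and integrating yields $\tilde F(t)\equiv_{k+1}F(t)+\mu(f_0t)^{k+1}/(k+1)$. Apply $\tilde a$ to both sides and substitute $t=a(p)$:
$$a(p)\equiv_{k+1}\tilde a(p)+\tilde a'(0)\,\frac{\mu\,p^{k+1}}{k+1}.$$
Division by $\tilde a(p)$ lowers the order by one, because $\tilde a(p)/p$ is smooth and bounded away from zero. Taking logarithms, and arguing symmetrically for $C$, we obtain
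$$\xi_j(p)\equiv_k-\frac{\mu_j\,p^k}{k+1},\qquad\zeta_j(p)\equiv_k-\frac{\mu_j^*\,p^k}{k+1}.$$
Thus $(\mu_j)$ and $(\mu_j^*)$ lie within $L_M\varepsilon$ of the plane $\mathcal A$ of affine vectors.

Consider the linear map $(\kappa_j)\mapsto((\mu_j),(\mu_j^*))$ from $\mathbb R^4$ to $(\mathbb R^4/\mathcal A)^2$. It depends only on $k$, the $z_j$ and $\pi$. By (4.1) and (A3a), $y_j=\log r_j$ is a nonconstant affine function of $z_j$. Since $\mu_j=R_k(y_j)\mu_j^*$, Lemma A1.1 shows that the map is injective.

Hence $|\kappa_j|\le L_M\varepsilon$, which gives $W_j\equiv_k0$. The other two claims follow from (A2.5) and its counterpart for $g$. ∎

### A2.5 Conclusion

Let $0=\nu_1<\dots<\nu_m<p^*$ be the nodes in $[0,p^*]$. Let $0<\theta\le\theta_0$, where $\theta_0$ is a quarter of the smallest gap between the points $\nu_1,\dots,\nu_m,p^*$.

*At the origin.* Since $H_j(a_j(\theta))\le L\theta$, Lemma A2.4 and Taylor's theorem give
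$$B(\theta)\le L_M(\varepsilon+\theta^M).\tag{A2.6}$$

*Between nodes.* Iterate $\Gamma$ from $\nu_i+\theta$. By Lemma A1.2, the distance from $\nu_i$ grows by a factor of at least $1+c$ per step, until the midpoint of $[\nu_i,\nu_{i+1}]$ is reached. After that, the distance to $\nu_{i+1}$ is multiplied by at most $1-c$ per step. So $L\log(1/\theta)$ steps reach $\nu_{i+1}-\theta$. In the same way, $L\log(1/\theta)$ steps lead from $\nu_m+\theta$ to $p^*$ or beyond. By Lemma A2.3 there is an exponent $N$, independent of $M$, such that
$$B(\nu_{i+1}-\theta)\le\theta^{-N}B(\nu_i+\theta)\quad(i<m),\qquad B(p^*)\le\theta^{-N}B(\nu_m+\theta).\tag{A2.7}$$

*Across a node $\nu_i>0$.* On $[\nu_i-2\theta,\nu_i+\theta]$, the function $W_j\circ H_j\circ a_j$ is within $L_M\theta^M$ of a polynomial of degree less than $M$. By rescaling and equivalence of norms, the supremum of such a polynomial on this interval is at most $L_M$ times its supremum on $[\nu_i-2\theta,\nu_i-\theta]$. Hence
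$$B(\nu_i+\theta)\le L_M\{B(\nu_i-\theta)+\theta^M\}.\tag{A2.8}$$

Combining (A2.6)–(A2.8) gives
$$B(p^*)\le L_M\,\theta^{-mN}(\varepsilon+\theta^M).$$
Take $M>mN$. If $\varepsilon=0$, let $\theta\downarrow0$. If $0<\varepsilon\le\theta_0^M$, take $\theta=\varepsilon^{1/M}$. If $\varepsilon>\theta_0^M$, use the boundedness of $\Pi$. In all cases
$$B(p^*)\le L_M\,\varepsilon^{1-mN/M}.$$

On $(0,\bar p]$ we have $|W_j|\le B(p^*)$, because $H_j(a_j(p^*))\ge p^*$. By (A2.1), the proof of Lemma A2.2 and the choice of $p^*$, we also have $|\xi_j|+|\zeta_j|\le LB(p^*)$ there. This bounds $\tilde\beta-\beta$ and $\tilde\alpha-\alpha$.

Finally, (A1.1) bounds $\varepsilon$ by a constant times the supremum distance in Theorem 5.1, raised to the power $1-\eta/2$. Choosing $M\ge2mN/\eta$ proves Theorem 5.1.

For Theorem 4.1, the class $\{\pi,\tilde\pi\}$ is bounded on any four points of $\mathcal Z$, and the right-hand side in Theorem 5.1 is zero. Since $\bar p$ and the four points are arbitrary, $\tilde\pi=\pi$. ∎

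## A3 Appendix: Other lower tails (Theorem 4.2)

Fix any four points of $\mathcal Z$. Let $k_j\ge1$ be the order of vanishing of $W_j$ at $0$. If $k_j=\infty$, then $W_j=0$ by (B1), and $\xi_j=\zeta_j=0$ by (3.4). It therefore suffices to derive a contradiction when some $k_j$ is finite.

For finite $k_j$, write $W_j(s)\sim\kappa_js^{k_j}$ with $\kappa_j\neq0$. Put $P_k(u,v)=(u+v)^k-u^k$ and
$$I_j(p)=\int_0^pP_{k_j}(u,c_j(u))\,du,\qquad J_j(p)=\int_0^pP_{k_j}(u,c_j^{-1}(u))\,du .$$
We claim that, as $p\downarrow0$,
$$\xi_j(p)\sim-\kappa_j\beta_0'(p)I_j(p),\qquad\zeta_j(p)\sim-\kappa_j\alpha_0'(p)J_j(p).\tag{A3.1}$$

Drop $j$. By (3.3), $H-F\sim G$ as $t\downarrow0$. Since $W'(s)\sim k\kappa s^{k-1}$, this gives $W(H)-W(F)\sim\kappa P_k(F,G)$. By (3.4) and equivalence,
$$\tilde\Phi(\tilde F(t))-\tilde\Phi(F(t))=\int_0^t\big(e^{W(H)-W(F)}-1\big)\,d\tilde\Phi(F).$$
With $p=F(t)$ and $\tilde p=\tilde F(t)$, it follows that $\tilde p-p\sim\kappa I(p)$. Since $I'\to0$, we have $\tilde p\sim p$ and $I(\tilde p)\sim I(p)$. The mean value theorem and (B2a,b) now give
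$$\xi(\tilde p)=\log a(p)-\log a(\tilde p)\sim-\beta_0'(\tilde p)(\tilde p-p).$$
Here we used that a slowly varying function takes asymptotically equal values at asymptotically equal arguments (Bingham, Goldie and Teugels, 1987, Theorem 1.2.1). This proves the first part of (A3.1), and the second is symmetric.

Next, (3.1) gives $\alpha_0(c_j(p))=\beta_0(p)+\gamma z_j+o(1)$, where $\gamma=\beta_1(0+)-\alpha_1(0+)\ne0$. By (B2b) and the mean value theorem on the logarithmic scale,
$$\log\frac{c_j(p)}{c_i(p)}\to\frac{\gamma(z_j-z_i)}{\sigma_C},\qquad\log\frac{c_j^{-1}(p)}{c_i^{-1}(p)}\to-\frac{\gamma(z_j-z_i)}{\sigma_T}\qquad(i\ne j).\tag{A3.2}$$
A zero denominator means an infinite limit.

**Case (i): $\sigma_T>0$ and $\sigma_C>0$.** Let $k=\min_jk_j$. Redefine all $I_j$ and $J_j$ with this exponent, and set $\kappa_j=0$ if $k_j>k$. For $k'>k$ we have $P_{k'}=o(P_k)$ near the origin. So (A3.1) becomes
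$$\xi_j=-(\kappa_j+o(1))\beta_0'I_j,\qquad\zeta_j=-(\kappa_j+o(1))\alpha_0'J_j .$$
Let $D$ be the limit in (B2c). The argument for (A3.2) gives $\log(c_j(p)/p)\to y_j:=(D+\gamma z_j)/\sigma_C$. Moreover, $P_k(u,v)\sim ku^{k-1}v$ if $v=o(u)$, and $P_k(u,v)\sim v^k$ if $u=o(v)$. Hence $I_j/I_1$ and $J_j/J_1$ have finite positive limits $\bar I_j$ and $\bar J_j$, with
$$\frac{\bar I_j}{\bar J_j}\ \propto\ \begin{cases}R_k(y_j),&D\text{ finite},\\ \exp\{\gamma z_j(1/\sigma_C+k/\sigma_T)\},&D=-\infty,\\ \exp\{\gamma z_j(k/\sigma_C+1/\sigma_T)\},&D=+\infty.\end{cases}$$
The vectors $(\kappa_j\bar I_j)$ and $(\kappa_j\bar J_j)$ are limits of affine vectors, and so are affine. Lemma A1.1 forces all $\kappa_j$ to vanish, contrary to the choice of $k$.

**Case (ii): $\sigma_T\sigma_C=0$.** By symmetry, suppose $\sigma_C=0$. By (A3.1), the vectors $(\xi_j(p))$ and $(\zeta_j(p))$ are nonzero for small $p$. Normalise them to unit length, and take a sequence $p\downarrow0$ along which both converge. Each limit is a nonzero affine vector, so it has at most one zero entry.

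There are thus indices $i\ne j$ at which neither limit vanishes. For these, $k_i$ and $k_j$ are finite. By (A3.1), $I_i/I_j$ and $J_i/J_j$ have finite positive limits along the sequence.

By (A3.2) we may assume $c_i=o(c_j)$, so that $c_j^{-1}\le c_i^{-1}$ near zero. If $k_j\le k_i$, convexity gives $P_{k_i}(u,c_i)\le(c_i/c_j)P_{k_i}(u,c_j)$, and hence $I_i=o(I_j)$. If $k_j>k_i$, then $P_{k_j}(u,c_j^{-1})=o(P_{k_i}(u,c_i^{-1}))$, and hence $J_j=o(J_i)$. Either conclusion is a contradiction. ∎

## A4 Appendix: Counterexamples (Proposition 4.1)

Start from the model
$$P(T>t,\ C>c\mid Z=z)=(1+e^zt+e^{-z}c)^{-1}.\tag{A4.1}$$
Its generator is $1/u-1$. With $v=\log\{p/(1-p)\}$, its log-quantiles are $v-z$ and $v+z$. It satisfies (A1)–(A3), and
$$H_1=e^{-\tau_z}H,\qquad H_0=e^{-\tau_{-z}}H,\qquad\text{where }\tau_z=\log(1+e^{-2z}).$$

**Equivalent laws at one value of $z$.** Call a smooth increasing diffeomorphism $\chi$ of $\mathbb R$ *admissible* if $\chi(y)=y$ for $y\le0$ and $\chi''\le\chi'$ everywhere. Put $\Theta(x)=e^{\chi(\log x)}$ and $\tilde\psi^{-1}=1/(1+\Theta)$.

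For $x\le1$ we have $\Theta(x)=x$. For $x\ge1$ we have $\Theta\ge1$ and $\Theta''\le(\Theta')^2/\Theta$. So $(1+\Theta)\Theta''\le2(\Theta')^2$ everywhere, which means that $\tilde\psi^{-1}$ is convex. Thus $\tilde\psi$ is a strict generator satisfying (A1).

Define margins by $\tilde\Phi(\tilde F)=e^{-\tau_z}\tilde\Phi(H)$ and $\tilde\Phi(\tilde G)=e^{-\tau_{-z}}\tilde\Phi(H)$. They satisfy (A2), and by (3.3)–(3.4) they reproduce $H_0$ and $H_1$. Their log-quantiles exceed those of (A4.1) by $S_{\chi,\tau_z}(v)$ and $S_{\chi,\tau_{-z}}(v)$ respectively, where
$$S_{\chi,\tau}(v)=\chi(\chi^{-1}(v)+\tau)-v-\tau .$$

**Prescribing one shift.** Let $\tau>0$, and let $u$ be smooth, supported in $[0,4]$ and small in $C^2$. We claim that $S_{\chi,\tau}=u$ for some admissible $\chi$.

Put $\Psi(v)=v+\tau+u(v)$. Define $\chi(y)=\Psi^{\circ i}(y-i\tau)$, for any integer $i\ge0$ with $y-i\tau\le0$. The value does not depend on $i$, and $\chi(y+\tau)=\Psi(\chi(y))$, which is the required identity. If $|u|\le\tau/2$, each orbit of $\Psi$ meets $[0,4]$ at most $1+8/\tau$ times, and elsewhere $\Psi$ is a translation. So $\chi'\to1$ and $\chi''\to0$ uniformly as $\|u\|_{C^2}\to0$. This proves the claim, uniformly for $\tau$ bounded away from zero.

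Now fix a smooth function $\phi$ that is positive on $(3,4)$ and zero elsewhere, and a small $\epsilon>0$.

**Part 1.** At $z=\pm1$ use $\chi(y)=y+\epsilon\phi(y)$, and put $u_\pm=S_{\chi,\tau_{\pm1}}$. Then
$$u_\pm(\chi(y))=\epsilon\{\phi(y+\tau_{\pm1})-\phi(y)\}.$$
Since $0<\tau_1<\tau_{-1}<3$, the functions $u_+$ and $u_-$ are distinct, supported in $[0,4]$ and small in $C^2$. At $z=0$ prescribe the shift $u_0=(u_++u_-)/2$, which then applies to both margins.

At $z=-1,0,1$ the shifts are $(u_-,u_0,u_+)$ for $T$ and $(u_+,u_0,u_-)$ for $C$. Both are affine in $z$, and $\tilde\beta_1-\beta_1=(u_+-u_-)/2$ is not identically zero. The new slopes stay close to $-1$ and $1$, so (A3) holds.

**Part 2.** The two laws just obtained at $z=0$ are equivalent. Their margins differ, because $u_0>0$ on $(3-\tau_{-1},4-\tau_{-1})$. Multiplying $(T,C)$ by $e^z$ under each law gives the required models.

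**Part 3.** At each $z\in\mathcal Z$ prescribe the shift $\epsilon z\phi$ for $T$. One value of $\epsilon$ works for all $z$, because $\mathcal Z$ is bounded. The resulting law is equivalent to (A4.1) and has linear log-quantiles for $T$, with slope $-1+\epsilon\phi(v)$. ∎

## A5 Appendix: Rate of convergence (Theorem 5.2)

Let $P_n$ be the empirical measure. The sets $A=\{Z\le v,\ Y\le t,\ \Delta=\delta\}$ form a Vapnik–Chervonenkis class. Hence $E\sup_A|P_n(A)-P(A)|=O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). By Jensen's inequality, the same bound holds with $E\{P_n(A)\mid Z_1,\dots,Z_n\}$ in place of $P_n(A)$. So $D_n(\pi)$, and therefore $D_n(\hat\pi_n)$, is $O_P(n^{-1/2})$.

Write $u(z)=u_{t,\delta}(z)=\hat H_\delta(t|z)-H_\delta(t|z)$. With $J$ ranging over all intervals, including single points, it follows that
$$d_n:=\sup_{t,\delta,J}|P_n(u1_J)|+\sup_J|P_n(J)-P(J)|=O_P(n^{-1/2}).$$
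Choose four points of $\mathcal Z_0$ that include $z$, and let $t_0$ be as in Theorem 5.1.

Under (C1), taking $J=\{z_j\}$ gives $\sup_{t,\delta}|u(z_j)|=O_P(n^{-1/2})$.

Under (C2), relations (3.1), (3.3) and (3.4) and the implicit function theorem show that $u$ is bounded in every $C^k(\mathcal Z_0)$, uniformly over $t\le t_0$ and $\Pi$. Write $\mathcal Z_0=[z_-,z_+]$. Any $C^1$ function $\varphi$ on this interval satisfies
$$\varphi(z)=\varphi(z_-)+\int_{z_-}^{z_+}1\{z>v\}\,\varphi'(v)\,dv .$$
Apply this to one factor $u$ in $P_n(u^21_{\mathcal Z_0})$, and to $u^2$ in $(P-P_n)(u^21_{\mathcal Z_0})$. Since $|u|\le1$, both quantities are bounded by $Ld_n\|u\|_{C^1}$. The lower bound on the density and (A1.1) then give, for any $\eta'\in(0,1)$,
$$\|u\|_{L^2}^2\le Ld_n\|u\|_{C^1}\le Ld_n\|u\|_{L^2}^{1-\eta'} .$$
A second use of (A1.1) yields $\|u\|_\infty\le Ld_n^{(1-\eta')/(1+\eta')}$.

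In either design, the exponents here and in Theorem 5.1 can be taken arbitrarily close to one. This gives the stated rate.

Kendall's tau equals $1-4\int_0^1\Phi/\Phi'$ (Nelsen, 2006, Corollary 5.1.4). By convexity the integrand lies in $[0,1]$. Its estimate converges in probability, uniformly on each $[0,\bar p]$, so the estimate of Kendall's tau is consistent. ∎
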